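\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\ol}{\mathrm{ol}}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lem}{Lemma}

\title{Feedback versus Open Loop in Large Markov Decision Processes\\
with a Common Action and Bounded Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ objects that interact in continuous time, in groups of bounded size and at a bounded rate per object. A controller observes the whole past and chooses, at every instant, one distribution over a fixed number of update rules for the entire system. The network, the state spaces and the rules are otherwise arbitrary. Take any event defined by the states at times $0,1,\dots,T$. We prove that if a feedback policy realizes it with probability $\e^{-I}$, then an open-loop control realizes it with probability at least $\exp\{-(1+o(1))I-T\e^{C\sqrt{\log N}}\}$. The last term is optimal up to the constant $C$. For bounded additive rewards and a deterministic initial state, we show that feedback gains $O(N^{-1/2})$ over a fixed horizon. On networks of polynomial growth of integer degree $d$, its worst-case gain is $\min(1,\sqrt{T^{d+1}/N})$ up to a factor $N^{o(1)}$. We give applications to large deviations, epidemics on graphs and lattice gases.
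\end{abstract}

\noindent\textbf{Key-words:} Markov Decision Process, Open-Loop Control, Mean Field, Interacting Particle System, Large Deviations

\section{Introduction}

This paper is about how much a central controller gains by watching a large system when it can only act on the system as a whole.

Gast, Gaujal and Le Boudec \cite{GGL} answered this question for exchangeable objects with finitely many states. The optimal reward converges to that of a controlled differential equation, and so a schedule of actions fixed in advance is asymptotically optimal. Their proof goes through the differential equation, and this limits the conclusion in three ways. It requires a mean field model, which excludes an epidemic on a contact network. It concerns typical behavior, and says nothing about a controller who aims at a rare event such as extinction. Finally, its error grows exponentially with the horizon $T$, so that it applies only when $T=O(\log N)$. The behavior over long horizons is one of the questions left open in \cite{GGL}.

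We show that there is a reason for the weakness of feedback that has nothing to do with mean field. The controller may take about $NT$ decisions, one after each transition. However, the objects consult the current action at random times, and distant objects cannot tell in which order they did so. It turns out that the $NT$ decisions are then worth only $TN^{o(1)}$ bits.

\subsection*{Contributions}

In our model an update involves at most $D$ objects, each object is updated at rate at most one, and an action is a distribution over $K$ rules. We assume no exchangeability, no regularity of the rules and no limiting system. For fixed $K$ and $D$, we obtain the following results.

The main one, Theorem~\ref{th:main}, applies to \emph{every} event $E$ defined by the microscopic states at the integer times up to $T$. Let $\e^{-I_\fb(E)}$ and $\e^{-I_\ol(E)}$ be the best probabilities of $E$ with and without feedback. Then, uniformly in the system, the event and the horizon,
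\[
 I_\fb(E)\le I_\ol(E)\le (1+o(1))\,I_\fb(E)+T\e^{C\sqrt{\log N}} .
\]
In particular, the best rate at which a large or moderate deviation can be produced is the same with and without feedback, at every speed of at least $TN^{\eta}$, $\eta>0$. The unusual term $\e^{C\sqrt{\log N}}$ is the right one. Theorem~\ref{th:lower} gives a matching example, with a smaller constant, in which the objects do not even interact.

We then turn to expected rewards that are bounded and additive, with a deterministic initial state. Over a fixed horizon, feedback gains $O(N^{-1/2})$ on every network (Theorem~\ref{th:fixed}). It follows that the optimal value converges as soon as the open-loop values do (Corollary~\ref{co:limit}). For long horizons, suppose that balls of radius $r$ in the network contain $O(r^d)$ objects. Then open-loop control remains asymptotically optimal up to $T=N^{1/(d+1)-\eta}$, with no stability or ergodicity assumption. For integer $d$, it can fail at $T=N^{1/(d+1)}$ (Theorem~\ref{th:horizon}).

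\subsection*{Related Work}

The closest work is \cite{GGL}. We take from it the problem, and the idea of driving a second system with the random actions chosen in the first. For mean field models with finitely many states, Cecchin \cite{Cecchin} and B\"auerle and H\"ofer \cite{BH} obtain the rate $N^{-1/2}$. Our model contains continuous-time mean field systems whose transitions involve a bounded number of sampled objects. It does not contain the general Lipschitz dependence on the empirical measure that these papers allow, nor the large simultaneous jumps allowed in \cite{GGL}.

On sparse graphs, limits of uncontrolled systems are established in \cite{GR}. Control on such graphs is studied in \cite{SC,Graphings}, with actions that vary from one agent to another. In that setting local convergence of the graphs can be too weak to determine the limit \cite{Graphings}. With a common action it suffices, as Section~\ref{sec:worm} illustrates.

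Common actions also appear in population control \cite{CFO}, where time is unbounded, and in the physics of collective ratchets \cite{CDP}. General bounds on the benefit of feedback are expressed through the information used by the controller \cite{TL}. A related principle in adaptive data analysis states that $b$ adaptively chosen bits multiply probabilities by at most $2^b$ \cite{Dwork}. Here $b$ is of order $NT$, so this principle gives nothing, even at the large deviation scale. We know of no earlier comparison between feedback and open loop that covers all events in such systems.

Several tools are borrowed. Cutting time into windows with small clusters is due to Harris \cite{Harris}. The supermartingale of Lemma~\ref{lem:window} was suggested by the method of mixtures \cite{Robbins}. The proof of Theorem~\ref{th:replay} uses a random product of operators, in the spirit of \cite{Campbell}. The proof of Theorem~\ref{th:lower} adapts the doubling construction of strings with equal subsequence counts \cite{Manvel}; see \cite{NP} for the algebraic structure of these counts. The coloring argument for Theorem~\ref{th:horizon} is that of \cite{Janson}.

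\subsection*{Structure of the paper}

Section~\ref{sec:def} sets up the model. Section~\ref{sec:results} states the results and explains how they are derived. Section~\ref{sec:appli} contains applications, Section~\ref{sec:proofs} the proofs, and Section~\ref{sec:conc} some open questions.

\section{Notations and Definitions}\label{sec:def}

\subsection{System with $N$ Objects}

Object $i\in\{1,\dots,N\}$ has a state $X^i_t$ in a standard Borel space, which may depend on $i$. We write $X_t=(X^1_t,\dots,X^N_t)$. The initial state has an arbitrary given law.

The dynamics is specified by a finite family of \emph{interactions}. An interaction $e$ has a rate $\lambda_e>0$ and a nonempty set of objects, also denoted by $e$. Several interactions may have the same set. The \emph{updates} of $e$ occur at the points of a Poisson process of rate $\lambda_e$, and each carries a uniform mark $U\in[0,1]$. The Poisson processes, the marks and $X_0$ are independent.

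At an update at time $t$, a \emph{rule} $k\in\{1,\dots,K\}$ is drawn with probability $A_t(k)$, using fresh randomness. The vector $X^e_{t-}$ of the states of the objects in $e$ is then replaced by $\Psi_e(X^e_{t-},k,U)$, where $\Psi_e$ is any measurable map.

The \emph{network} is the graph in which two objects are adjacent when they belong to a common interaction. Glauber dynamics, contact processes and exclusion processes on graphs of bounded degree are of this form. Mean field models are obtained by giving all tuples of $j$ objects the same map and a rate proportional to $N^{1-j}$.

\subsection{Action, Policy, Event and Reward}

The probability vector $A_t$ is the \emph{action}. It is chosen in a set $\A$. A \emph{policy} $\pi$ gives $A_t$ as a measurable function of $t$, of $X_0$, and of the times, interactions, marks and rules of all updates strictly before $t$. An \emph{action function}, or open-loop control, is a measurable map $\alpha:[0,T]\to\A$. It is a particular policy. The horizon $T$ is a positive integer.

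An \emph{event} always means a measurable condition on $(X_0,X_1,\dots,X_T)$. Its costs with and without feedback are
\[
 I_\fb(E)=-\log\sup_\pi\P^\pi(E),\qquad I_\ol(E)=-\log\sup_\alpha\P^\alpha(E).
\]
State spaces are arbitrary, so each object may keep the list of its past states and of the rules applied to it, and events may depend on these lists. The exact times of the updates are not part of the state.

For the results on expected rewards, we use
\begin{equation}\label{eq:reward}
 R=\frac1N\sum_{i=1}^N g_i(X^i_T)+\frac1{NT}\sum_{(t,e,k)} r_e(X^e_{t-},k),
\end{equation}
where the last sum is over the updates in $[0,T]$, described by their time, interaction and rule. Running rewards are represented by interactions that leave the state unchanged. We set $V_\pi=\E^\pi R$, $V_*=\sup_\pi V_\pi$ and $V_\ol=\sup_\alpha V_\alpha$.

\subsection{Table of Notations}

\noindent
$K$, $D$\dotfill Number of rules, largest size of an interaction\\
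$\ell$\dotfill $\sqrt{\log N}$\\
$\pi$, $\alpha$\dotfill Policy, action function\\
$I_\fb$, $I_\ol$\dotfill Cost of an event with and without feedback\\
$V_*$, $V_\ol$\dotfill Optimal value with and without feedback\\
$\G$, $Y$\dotfill Skeleton and words (Section~\ref{sec:skeleton})\\
$\mu^\alpha_tF$\dotfill $\E^\alpha F(X_t)$

\subsection{Summary of Assumptions}

Throughout, $N\ge16$ and $K\ge2$.

\paragraph{(A1) (Bounded interactions)} Every interaction contains at most $D$ objects.

\paragraph{(A2) (Bounded rates)} $\sum_{e\ni i}\lambda_e\le1$ for every object $i$. In particular $\sum_e\lambda_e\le N$.

\paragraph{(A3) (Common action)} $\A$ is a nonempty compact convex set of probability vectors on $\{1,\dots,K\}$.

\medskip
The last assumption is used only for expected rewards.

\paragraph{(A4) (Rewards)} $X_0$ is deterministic, and the functions $g_i$ and $r_e$ are measurable with values in $[-1,1]$.

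\medskip
Unless stated otherwise, $C,C_0,C_1$ denote constants that depend only on $K$ and $D$. The value of $C$ may change from line to line.

\section{Feedback versus Open Loop}\label{sec:results}

\subsection{Main Results}

\begin{theorem}[Comparison for All Events]\label{th:main}
Assume (A1) to (A3). For every horizon $T$ and every event $E$ defined by $(X_0,\dots,X_T)$,
\begin{equation}\label{eq:main}
 I_\fb(E)\le I_\ol(E)\le\Bigl(1+C\,\frac{\log\ell}{\ell}\Bigr)I_\fb(E)+T\e^{C\ell},
 \qquad \ell=\sqrt{\log N}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:pmain}. It matters that events cannot depend on the global order of the updates. Consider $N$ isolated objects, each updated at rate one, and two rules that can be chosen freely. A policy can ensure that successive updates of the system use alternate rules. Under an action function this has probability at most $\e^{-cN}$, because each interval of length $1/N$ contains exactly two updates, with the same rule, with probability bounded below.

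The additive term in \eqref{eq:main} has the right dependence on both $N$ and $T$.

\begin{theorem}[Optimality]\label{th:lower}
There is $c>0$ such that the following holds for all large $N$ and all $T\le N$. There exist a system satisfying (A1) to (A3) with $D=1$, $K=2$, countable state spaces and a random initial state, and an event $E$, such that
\[
 I_\fb(E)\le\log2,\qquad I_\ol(E)\ge T\e^{c\ell}.
\]
\end{theorem}

The proof is in Section~\ref{sec:plower}. We now consider expected rewards, first over a fixed horizon.

\begin{theorem}[Value of Feedback]\label{th:fixed}
Assume (A1) to (A4). Then
\[
 0\le V_*-V_\ol\le 56\,D\,\e^{2DT}\sqrt{\frac{T\log K}{N}} .
\]
\end{theorem}

\begin{coro}[Convergence of the Optimal Value]\label{co:limit}
Consider a sequence of systems with $N\to\infty$ that satisfy (A1) to (A4) with the same $K$, $D$, $\A$ and $T$. Suppose that $v_\alpha=\lim_N V^N_\alpha$ exists for every piecewise constant action function $\alpha$. Then $V^N_*\to\sup_\alpha v_\alpha$, where the supremum is over these action functions.
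\end{coro}

Both are proved in Section~\ref{sec:pfixed}. On a complete network the gap can be of order one when $T$ is of order $\log N$ (see the end of Section~\ref{sec:phorizon}). On networks of slower growth, the critical horizon is a power of $N$.

\begin{theorem}[Critical Horizon]\label{th:horizon}
\leavevmode
\begin{itemize}
\item[(a)] Assume (A1) to (A4). Suppose that every ball of radius $r\ge0$ in the network has at most $\kappa(1+r)^d$ objects, where $d\ge0$. Then, for every $T$,
\[
 V_*-V_\ol\le \e^{C\ell}\sqrt{\frac{T^{d+1}}N},
\]
where $C$ depends only on $K,D,\kappa,d$.
\item[(b)] For every integer $d\ge0$ there is $c_d>0$ with the following property. For all $N$ and $T$, some system satisfying (A1) to (A4) with $K=D=2$ and five states per object, whose network is a subgraph of $\mathbb Z^d$ (has no edges, if $d=0$), has
\[
 V_*-V_\ol\ge c_d\min\Bigl(1,\sqrt{T^{d+1}/N}\Bigr).
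\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:phorizon}.

\subsection{Derivation of Main Results}

\subsubsection{First Auxiliary System}\label{sec:skeleton}

Cut $[0,T]$ into \emph{windows} of length $h=1/L$, where $L=\lceil3D\e^{2\ell}\rceil$. Two updates of the same window are linked if they share an object. A \emph{cluster} is a connected component of updates. We denote by $j_c$ the number of updates of the cluster $c$. The cluster is \emph{short} if $j_c\le j_0=\lceil\ell\rceil$, and \emph{long} otherwise.

The \emph{skeleton} $\G$ consists of $X_0$ and, for each window and each of its clusters, the chronological list of the interactions and marks of that cluster. It contains neither the times within the window nor the way in which different clusters are interleaved. Its law does not depend on the policy.

The \emph{word} $Y_c\in\{1,\dots,K\}^{j_c}$ is the chronological list of the rules drawn in $c$, and $Y=(Y_c)_c$. The clusters of a window act on disjoint sets of objects. Therefore
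\begin{equation}\label{eq:det}
 (X_0,X_1,\dots,X_T)\ \text{is a function of}\ (\G,Y)\ \text{that does not depend on the policy.}
\end{equation}

The first auxiliary system is driven by an action function drawn at random from a law $\nu$, independently of everything else. We denote its law by $\P^\nu$. One choice of $\nu$ dominates all policies in all systems.

\begin{theorem}[Domination]\label{th:dom}
Assume (A1) to (A3). There is a probability $\nu$ on a countable set of action functions, depending only on $N,T,K,D,\A$, such that for every policy $\pi$, almost surely and for all $y$,
\[
 \P^\pi(Y=y\mid\G)\le\exp(T\e^{C\ell})\;Z\;\P^\nu(Y=y\mid\G),
 \qquad Z=\e^{4J/N}\prod_{c\ \mathrm{long}}\bigl(\log(Nj_c)\bigr)^{C_1j_c}.
\]
Here $J$ is the number of updates in $[0,T]$, and $C_1\ge1$.
\end{theorem}

The proof is in Section~\ref{sec:pdom}. Given the skeleton, the clusters consult the action at independent times. Under an action function their words are thus independent, and the law of the short words has only $N^{o(1)}$ parameters. A policy destroys this independence, since it can react after every update. The main step is a supermartingale which shows that these reactions cannot make a list of words much more likely than the best action function does.

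\subsubsection{Second Auxiliary System}

A run of the system under a policy produces a path of actions $A=(A_t)_{t\le T}$. We may replay this path, as an action function, on a fresh copy of the system. The mean of an observable $F$ in the copy is the random variable $\mu^A_tF$. This plays the part of the randomly driven differential equation of \cite{GGL}.

For $n\ge1$, let $\F_n$ be the set of finite sums $F=\sum_Sf_S$, where $f_S$ depends only on the states of a set $S$ of at most $nD$ objects (sets may be repeated), and
\[
 \sum_S\|f_S\|_\infty\le1,\qquad \max_i\sum_{S\ni i}\|f_S\|_\infty\le\frac nN .
\]

\begin{theorem}[Replay]\label{th:replay}
Assume (A1) to (A3) and that $X_0$ is deterministic. For all $F^1,\dots,F^K\in\F_1$, every policy $\pi$ and every $t\le T$,
\[
 \E^\pi\max_k\bigl|F^k(X_t)-\mu^A_tF^k\bigr|\le28\,D\,\e^{2DT}\sqrt{\frac{T\log K}N}.
\]
\end{theorem}

The proof is in Section~\ref{sec:preplay}.

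\subsubsection{Putting Things Together}

Long clusters are rare enough for $Z$ to have a controlled moment of order about $\ell/\log\ell$. H\"older's inequality then turns Theorem~\ref{th:dom} into Theorem~\ref{th:main}. Theorem~\ref{th:horizon}(a) follows by applying Theorem~\ref{th:main} to the event that the reward is well above $V_\ol$. Theorem~\ref{th:fixed} follows from Theorem~\ref{th:replay}, since a replayed path cannot earn more than $V_\ol$ in expectation.

\section{Applications}\label{sec:appli}

\subsection{Large Deviations and Risk-Seeking Control}

\begin{coro}\label{co:ld}
Consider a sequence of systems satisfying (A1) to (A3) with fixed $K$ and $D$ and horizons $T_N$. Let $s_N\ge T_NN^\eta$ for some $\eta>0$.
\begin{itemize}
\item[(a)] For any events $E_N$, the sequences $I_\fb(E_N)/s_N$ and $I_\ol(E_N)/s_N$ have the same lower limit and the same upper limit.
\item[(b)] For any measurable functions $\Phi_N$ of $(X_0,\dots,X_{T_N})$ with values in $[-1,1]$,
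\[
 \sup_\pi\frac1{s_N}\log\E^\pi\e^{s_N\Phi_N}-\sup_\alpha\frac1{s_N}\log\E^\alpha\e^{s_N\Phi_N}\longrightarrow0 .
\]
\end{itemize}
\end{coro}

\begin{proof}
Part (a) is immediate from \eqref{eq:main}. For (b), write $s=s_N$ and split $[-1,1]$ into $q$ intervals of equal length. Given $\pi$, one of them, with left end $x$, defines an event $E$ such that $\E^\pi\e^{s\Phi_N}\le q\,\e^{s(x+2/q)}\P^\pi(E)$. The left side is at least $\e^{-s}$, so $I_\fb(E)\le2s+\log q$. By \eqref{eq:main},
\[
 \sup_\alpha\E^\alpha\e^{s\Phi_N}\ge\e^{sx-I_\ol(E)}\ge\e^{sx-o(s)}\,\P^\pi(E),
\]
uniformly in $\pi$. Let $N\to\infty$, then $q\to\infty$.
\end{proof}

No large deviation principle is assumed, and $\Phi_N$ need not be continuous or symmetric. The statement is about making an event likely. It does not apply to the opposite problem of making a rare event rarer.

\subsection{Examples}

\subsubsection{A Worm on a Contact Network}\label{sec:worm}

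Take the worm model of \cite{GGL}, with susceptible, infective, recovered and dead nodes, and replace uniform mixing by a graph of bounded degree. Infections are interactions on edges. Patching and killing are interactions on single nodes. There are two rules, to kill an infective node or to spare it, so that the action is the killing rate. A change of time unit gives (A2). The reward is the final proportion of dead nodes plus a multiple of the time-averaged proportion of infective nodes. The initial state is deterministic.

The occupancy measure is no longer Markov, and a policy can use the position of every infective node. By Theorem~\ref{th:fixed}, this knowledge is worth $O(N^{-1/2})$ over a fixed horizon.

Suppose also that the graphs, marked with the initial states, converge locally. This means that the frequency of each marked rooted ball converges. By \eqref{eq:trunc} below, which needs no growth assumption, the expected reward of a node under an action function is determined by its ball of radius $\rho$, up to an error that vanishes uniformly as $\rho\to\infty$. Hence $V^N_\alpha$ converges. By Corollary~\ref{co:limit}, the optimal damage converges to the best open-loop damage in the local limit.

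Now let the network operator control the patching rate, and try to eradicate the worm by a fixed time $T$. By Corollary~\ref{co:ld} with $s_N=N$, the best exponential rate of the probability of success can be computed over patching schedules fixed in advance. This holds for every sequence of graphs of bounded degree.

\subsubsection{A Driven Lattice Gas}

Consider an exclusion process on the torus $(\mathbb Z/n\mathbb Z)^d$, where the controller selects one of finitely many driving fields, or a mixture of them. Macroscopic changes take a time $T=n^2$, and $N=n^d$. This horizon is out of reach of bounds that are exponential in $T$. If $d\ge3$, however, $N=TN^{1-2/d}$ and Corollary~\ref{co:ld} applies with $s_N=N$. A controller who sees every jump therefore cannot lower the cost per site of producing any prescribed set of density profiles at time $T$.

\section{Proofs}\label{sec:proofs}

\subsection{Details of Constants}

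Recall that $j_0=\lceil\ell\rceil$ and $1/h=L=\lceil3D\e^{2\ell}\rceil$. Let
\[
 \eps=\frac1N,\qquad \zeta=\frac{\ell}{\log(2\log N)} .
\]
Since $N\ge16$, we have $\log N>\e$. Constant factors can therefore be absorbed in $(\log N)^C$, as well as in $\e^{C\ell}$.

For each rule $k$, choose an action that maximizes $a(k)$ over $\A$. Let $\bar a\in\A$ be the average of these $K$ actions. Then $a(k)\le K\bar a(k)$ for all $a\in\A$. Rules with $\bar a(k)=0$ are never drawn, and we discard them.

For a word $w=w_1\dots w_j$ and a measurable $\beta:[0,1]\to\A$, define
\[
 \bar a(w)=\prod_{s=1}^j\bar a(w_s),\qquad
 p_\beta(w)=j!\int_{0<t_1<\dots<t_j<1}\ \prod_{s=1}^j\beta_{t_s}(w_s)\,dt .
\]
A nonempty word is short if $j\le j_0$ and long otherwise. There are at most $2K^{j_0}$ short words. Let $\B$ be the set of the functions $\beta$ such that $\beta_t(k)\ge\eps\bar a(k)$ for all $t$ and $k$. For $\beta\in\B$,
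\begin{equation}\label{eq:range}
 \eps^j\le p_\beta(w)/\bar a(w)\le K^j .
\end{equation}

\subsection{Proof of Theorem~\ref{th:dom}}\label{sec:pdom}

We start with an estimate on iterated integrals. It is needed only for long words.

\begin{lem}\label{lem:ratio}
Let $b_1,b_2,\dots:[-\eps,1]\to[\eps,K]$ be measurable. Define $m_0=1$ and $m_s(t)=\int_{-\eps}^tb_s(u)m_{s-1}(u)\,du$. There is $C_0\ge1$ such that, for $j\ge1$, $0\le s\le j$ and $t\in[0,1]$,
\[
 \bigl|\log\bigl(m_s(t)/m_{s+1}(t)\bigr)\bigr|\le C_0\log^2(Nj).
\]
\end{lem}

\begin{proof}
Since $m_s$ is nondecreasing, $m_{s+1}\le2Km_s$. We need a lower bound on $m_{s+1}/m_s$. For $s=0$ it is $\eps^2$.

For $s\ge1$, draw $-\eps<t_1<\dots<t_s<t$ with density $\prod_ib_i(t_i)/m_s(t)$. Let $\delta_r=t-t_{s+1-r}$ for $r\le s$, and $\delta_r=t+\eps$ for $r>s$. Then
\[
 \frac{m_{s+1}(t)}{m_s(t)}=\E\int_{t_s}^tb_{s+1}(u)\,du\ge\eps\,\E\delta_1 .
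\]
Fix $r\le s$, let $r'=\min(2r-1,s)$, and condition on all points but the last $r'$. These $r'$ points lie in $(t-\delta_{2r},t)$. Their density with respect to sorted uniform points is at most $(K/\eps)^{r'}$. The inequality $\delta_r\le x\delta_{2r}$ requires $r$ of them to fall in the last fraction $x$ of that interval. With $x=(\eps/4K)^2$, we get
\[
 \P(\delta_r\le x\delta_{2r})\le(K/\eps)^{2r}4^rx^r=4^{-r}.
\]
Sum over the powers of two $r\le s$. With probability at least $2/3$, we have $\delta_1\ge\eps x^{1+\log_2s}$. Hence $m_{s+1}/m_s\ge\frac23\eps^2x^{1+\log_2s}$, which gives the claim.
\end{proof}

The next lemma removes feedback from one window, rescaled to $[0,1]$.

\begin{lem}\label{lem:window}
Let $y_1,\dots,y_n$ be words of lengths $j_1,\dots,j_n\ge1$, with total length $J$. For each $c$, let $t_{c,1}<\dots<t_{c,j_c}$ be sorted uniform points of $[0,1]$, independently over $c$. Let $a_t\in\A$ be a measurable function of $t$ and of the points strictly before $t$, with their labels. Then
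\[
 \E\prod_{c=1}^n\prod_{s=1}^{j_c}a_{t_{c,s}}(y_{c,s})
 \le\exp\Bigl(\e^{C\ell}+\frac{3J}N\Bigr)\prod_{c\ \mathrm{long}}\bigl(\log(Nj_c)\bigr)^{Cj_c}\ \sup_{\beta\in\B}\prod_{c=1}^np_\beta(y_c).
\]
\end{lem}

\begin{proof}
\emph{Step 1: regularization.} Set $b_t(k)=(1-\eps)a_t(k)/\bar a(k)+\eps$ for $t\in[0,1]$, and $b_t(k)=1$ for $t\in[-\eps,0)$. Then $\eps\le b_t(k)\le K$, and on $[0,1]$
\begin{equation}\label{eq:ab}
 a_t(k)\le(1-\eps)^{-1}\bar a(k)\,b_t(k).
\end{equation}
For a word $w$ of length $j$, let $m_{w,0},\dots,m_{w,j+1}$ be the functions of Lemma~\ref{lem:ratio} built from the weights $b_t(w_1),\dots,b_t(w_j),1$. They are continuous, nondecreasing and adapted, and
\begin{equation}\label{eq:mbounds}
 m_{w,s}(0)=\eps^s/s!,\qquad m_{w,s}(1)\le(2K)^s/s!.
\end{equation}
The path $t\mapsto(\bar a(k)b_t(k))_k$ takes values in $\A$, by convexity. Rescaled from $[-\eps,1]$ to $[0,1]$, it becomes a random element $\beta$ of $\B$, which satisfies
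\begin{equation}\label{eq:mp}
 j!\,\bar a(w)\,m_{w,j}(1)=(1+\eps)^jp_\beta(w).
\end{equation}

\emph{Step 2: a supermartingale.} Replace the uniform points by $n$ independent Poisson clocks of rate one. Stop everything as soon as some clock $c$ rings for the $(j_c+1)$th time. Until then, $a$, $b$ and $m$ are defined by the same functions of the past as before. The \emph{stage} of $c$ is the number of times it has rung.

For a short word $w$, let $n_{w,s}(t)$ be the number of clocks with $y_c=w$ that are at stage $s$. Define
\[
 G_w=\prod_{s=0}^{|w|}\frac{n_{w,s}!}{m_{w,s}^{\,n_{w,s}+1}} .
\]
For a clock $c$ with a long word $w$, let $\theta_c=\log2/(C_0\log^2(Nj_c))\in(0,1)$. When $c$ is at stage $s$, define
\[
 G_c=\frac{(\theta_c/4)^s}{m_{w,s}}\Bigl(\frac{m_{w,s}}{m_{w,s+1}}\Bigr)^{\theta_c}.
\]
By Lemma~\ref{lem:ratio}, the last factor always lies in $[1/2,2]$. Let $G$ be the product of all the $G_w$ and all the $G_c$. Set
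\[
 M_t=\e^{nt}\,G(t)\prod_{t_{c,s}\le t}b_{t_{c,s}}(y_{c,s})
\]
before the stopping time, and $M_t=0$ from then on. This process is bounded on $[0,1]$.

Let $\kappa_c(t)$ be the factor by which $M$ is multiplied if $c$ rings at time $t$. It is zero when $c$ is at stage $j_c$. With a dot for the derivative between rings, the drift of $M$ is
\[
 M\Bigl(n+\frac{\dot G}G+\sum_c(\kappa_c-1)\Bigr)=M\Bigl(\frac{\dot G}G+\sum_c\kappa_c\Bigr).
\]
We check, one factor of $G$ at a time, that it is nonpositive.

If $c$ has a short word $w$ and is at stage $s-1<|w|$, then
\[
 \kappa_c=b_t(w_s)\,\frac{(n_{w,s}+1)\,m_{w,s-1}}{n_{w,s-1}\,m_{w,s}}
 =\frac{n_{w,s}+1}{n_{w,s-1}}\cdot\frac{\dot m_{w,s}}{m_{w,s}} .
\]
There are $n_{w,s-1}$ such clocks. Hence
\[
 \sum_{c:\,y_c=w}\kappa_c\le\sum_{s=1}^{|w|}(n_{w,s}+1)\frac{\dot m_{w,s}}{m_{w,s}}=-\frac{\dot G_w}{G_w}.
\]
If $c$ has a long word $w$ and is at stage $s$, then
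\[
 -\frac{\dot G_c}{G_c}=(1-\theta_c)\frac{\dot m_{w,s}}{m_{w,s}}+\theta_c\frac{\dot m_{w,s+1}}{m_{w,s+1}}\ge0 .
\]
When $s<j_c$, a ring multiplies the last factor of $G_c$ by at most $4$, so
\[
 \kappa_c\le b_t(w_{s+1})\,\theta_c\,\frac{m_{w,s}}{m_{w,s+1}}=\theta_c\frac{\dot m_{w,s+1}}{m_{w,s+1}}\le-\frac{\dot G_c}{G_c}.
\]
Thus $M$ is a nonnegative supermartingale, and $\E M_1\le G(0)$, which is deterministic.

\emph{Step 3: conclusion.} With probability $\e^{-n}/\prod_cj_c!$, every clock $c$ rings exactly $j_c$ times in $[0,1]$. Given this, the rings are the sorted uniform points of the statement. So, for these points,
\begin{equation}\label{eq:super}
 \E\Bigl[\frac{G(1)}{G(0)}\prod_{c,s}b_{t_{c,s}}(y_{c,s})\Bigr]\le\prod_cj_c! .
\end{equation}
All clocks are at stage $0$ at time $0$, and at their last stage at time $1$. If a short word $w$ occurs $n_w\ge0$ times, the factorials cancel, and \eqref{eq:mbounds} gives
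\[
 \frac{G_w(1)}{G_w(0)}=m_{w,|w|}(1)^{-n_w}\prod_{s=1}^{|w|}\frac{m_{w,s}(0)}{m_{w,s}(1)}
 \ge m_{w,|w|}(1)^{-n_w}\,(2KN)^{-j_0^2}.
\]
For a long word, $G_c(1)/G_c(0)\ge\frac14(\theta_c/4)^{j_c}/m_{y_c,j_c}(1)$. Therefore
\[
 \frac{G(0)}{G(1)}\le\Theta\prod_cm_{y_c,j_c}(1),\qquad
 \Theta=(2KN)^{2j_0^2K^{j_0}}\prod_{c\ \mathrm{long}}4(4/\theta_c)^{j_c}.
\]
By \eqref{eq:mp}, this is at most the deterministic quantity
\[
 \Theta\,(1+\eps)^J\sup_{\beta\in\B}\prod_c\frac{p_\beta(y_c)}{j_c!\,\bar a(y_c)} .
\]
Insert this bound in \eqref{eq:super} and use \eqref{eq:ab}. The expectation in the lemma is at most $\Theta\,(\frac{1+\eps}{1-\eps})^J\sup_\beta\prod_cp_\beta(y_c)$. Finally, $\frac{1+\eps}{1-\eps}\le\e^{3\eps}$ and $\Theta\le\exp(\e^{C\ell})\prod_{c\ \mathrm{long}}(\log(Nj_c))^{Cj_c}$.
\end{proof}

The best $\beta$ in Lemma~\ref{lem:window} depends on the words. We now replace it by a random choice that does not.

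\begin{lem}\label{lem:mix}
There is a probability $\nu_0$ on a countable subset of $\B$, depending only on $N,K,\A$, with the following property. For every list of words $(y_c)$ of total length $J$, whose long words have total length $J'$,
\[
 \sup_{\beta\in\B}\prod_cp_\beta(y_c)\le\exp\Bigl(\e^{C\ell}+\frac JN\Bigr)(\log N)^{CJ'}\int\prod_cp_\beta(y_c)\,\nu_0(d\beta).
\]
\end{lem}

\begin{proof}
Fix a finite list $\mathbf w$ of long words, possibly empty, of total length $J'$. Classify the elements of $\B$ by the integers $\lfloor N\log p_\beta(w)\rfloor$, for all short $w$, and by the integer $\lfloor\sum_{w\in\mathbf w}\log p_\beta(w)\rfloor$. By \eqref{eq:range}, the number of classes is at most
\[
 n(J')=\bigl(2+Nj_0\log(KN)\bigr)^{2K^{j_0}}\bigl(2+J'\log(KN)\bigr)\le\exp(\e^{C\ell})(\log N)^{CJ'}.
\]
Pick one representative in each class, and give it mass $2^{-J'-1}(2K)^{-J'}/n(J')$. Do this for every $\mathbf w$, adding masses when representatives coincide. There are at most $(2K)^{J'}$ lists of total length $J'$, so the total mass is at most one. Normalize it to obtain $\nu_0$.

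Given $(y_c)$ and $\beta$, let $\mathbf w$ be the list of the long words among the $y_c$. Replacing $\beta$ by its representative divides $\prod_cp_\beta(y_c)$ by at most $\e^{1+J/N}$. Keeping only this representative in the integral gives the bound.
\end{proof}

We can now prove Theorem~\ref{th:dom}. Let $\nu$ be the law of the action function obtained by using, in each window, an independent and rescaled sample of $\nu_0$.

Given the number of updates of each interaction in a window, their times are independent and uniform. These numbers determine the clusters. Within a cluster, the order of the updates is independent of their sorted times. Hence, given $\G$, the time vectors of the clusters are independent, and each consists of sorted uniform points of its window. In particular,
\begin{equation}\label{eq:nu}
 \P^\nu(Y=y\mid\G)=\prod_{\text{windows}}\ \int\prod_{c\ \text{in the window}}p_\beta(y_c)\,\nu_0(d\beta).
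\end{equation}

Fix $\G$ and $y$. Let $A^y_t$ be the action prescribed by $\pi$ at time $t$ when all earlier updates have drawn the rules listed in $y$. It is a function of $t$ and of the labeled update times before $t$, and
\[
 \P^\pi(Y=y\mid\G)=\E\Bigl[\prod_{c,s}A^y_{t_{c,s}}(y_{c,s})\Bigm|\G\Bigr].
\]
Condition on the times in all windows but the last, and apply Lemmas~\ref{lem:window} and~\ref{lem:mix} to the last one. The bound does not depend on the earlier times, so we can repeat this for each window, going backward. The product of the $LT$ bounds, compared with \eqref{eq:nu}, gives the theorem, because $L\le\e^{C\ell}$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:pmain}

\begin{lem}\label{lem:clusters}
$\E\prod_{c\ \mathrm{long}}(\log(Nj_c))^{\zeta j_c}\le\e^{LT}$, where the product is over all windows.
\end{lem}

\begin{proof}
The windows are independent, so it is enough to prove the bound $\e$ for one of them. Give weight $(\log(Nj))^{\zeta j}$ to every connected set of $j>j_0$ updates, maximal or not. Sum the product of the weights over all families of disjoint such sets, including the empty family. The long clusters form one of these families, so the sum is an upper bound.

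The factorial moment measures of a Poisson process are the powers of its intensity (the multivariate Mecke formula, \cite[Chapter~4]{LP}). The expectation of our sum is therefore
\[
 \exp\Bigl(\sum_{j>j_0}\omega_j(\log(Nj))^{\zeta j}\Bigr),\qquad
 \omega_j=\frac{h^j}{j!}\sum_{(e_1,\dots,e_j)\ \mathrm{connected}}\lambda_{e_1}\cdots\lambda_{e_j}.
\]
A connected tuple contains one of the $j^{j-2}$ trees on $\{1,\dots,j\}$. The interactions that meet a given one have total rate at most $D$, so each tree contributes at most $ND^{j-1}$ to the last sum. That sum is also at most $N^j$. Using $j!\ge(j/3)^j$, we get
\[
 \omega_j\le\min\bigl\{N(3Dh)^j,\ (3Nh/j)^j\bigr\}.
\]

For $j\le N$, we have $(\log(Nj))^\zeta\le(2\log N)^\zeta=\e^\ell$. For $j>N$, since $\zeta\le2\log N$,
\[
 (\log(Nj))^\zeta=\e^\ell\Bigl(1+\frac{\log(j/N)}{2\log N}\Bigr)^\zeta\le\e^\ell\,\frac jN .
\]
In both cases $\omega_j(\log(Nj))^{\zeta j}\le N(3Dh\e^\ell)^j\le N\e^{-\ell j}$. The sum over $j>j_0$ is at most $N\e^{-\ell j_0}\le1$.
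\end{proof}

The first inequality in \eqref{eq:main} holds because action functions are policies. For the second, let $\gamma=\zeta/(2C_1)$, so that $1/\gamma\le C(\log\ell)/\ell$ and $8\gamma\le4\ell\le N$. The number $J$ of updates is Poisson with mean at most $NT$. Hence $\E\e^{8\gamma J/N}\le\e^{16\gamma T}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:clusters},
\begin{equation}\label{eq:Z}
 (\E Z^\gamma)^{1/\gamma}\le\exp\Bigl(8T+\frac{LT}{2\gamma}\Bigr)\le\exp(T\e^{C\ell}).
\end{equation}

Let $Q=\P^\nu(E\mid\G)$. By \eqref{eq:det}, we may sum the bound of Theorem~\ref{th:dom} over the $y$ that realize $E$. This gives $\P^\pi(E\mid\G)\le\e^HZQ$, with $H=T\e^{C\ell}$. Let $\theta=\gamma/(1+\gamma)$. Using $\min(1,x)\le x^\theta$ and H\"older's inequality,
\[
 \P^\pi(E)\le\E\bigl[(\e^HZQ)^\theta\bigr]\le\e^{\theta H}(\E Z^\gamma)^{1-\theta}\,\P^\nu(E)^\theta .
\]
With \eqref{eq:Z}, this yields
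\[
 \P^\nu(E)\ge\P^\pi(E)^{1+1/\gamma}\exp(-T\e^{C\ell}).
\]
Some action function does at least as well as the mixture $\nu$. Taking the supremum over $\pi$ proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:plower}

The rules are $0$ and $1$, and all distributions on them are allowed. Each object is updated at rate one and appends the rule it draws to a list. We show that the controller can write $\e^{c\ell}$ bits per unit of time into these lists.

\emph{Strings and series.} To \emph{play} a binary string $z$ of length $n$ means to use rule $z_r$ during the $r$th of $n$ equal slots of a unit interval. Let $x_0,x_1$ be noncommuting variables, and consider the formal series $\Sigma(z)=\exp(x_{z_1})\cdots\exp(x_{z_n})$. An object that is updated exactly $j$ times while $z$ is played appends the word $w$ with a probability $p_z(w)$. By the multinomial formula, $p_z(w)$ equals $j!\,n^{-j}$ times the coefficient of $x_{w_1}\cdots x_{w_j}$ in $\Sigma(z)$. It is an integer multiple of $n^{-j}$, because the word is determined by $j$ independent uniform slots.

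\emph{Many strings with different laws.} Define pairs of strings, indexed by binary strings $\sigma$, by
\[
 u_\emptyset=0,\quad v_\emptyset=1,\qquad u_{\sigma k}=u_\sigma\,k\,v_\sigma,\quad v_{\sigma k}=v_\sigma\,k\,u_\sigma\qquad(k=0,1).
\]
Both $u_\sigma$ and $v_\sigma$ have length $2^{|\sigma|+1}-1$. The differences $\Delta_\sigma=\Sigma(u_\sigma)-\Sigma(v_\sigma)$ satisfy
\[
 \Delta_{\sigma k}=\Delta_\sigma\,\Sigma(k)\Sigma(v_\sigma)-\Sigma(v_\sigma)\Sigma(k)\,\Delta_\sigma .
\]
By induction, $\Delta_\sigma$ has no term of degree at most $|\sigma|$, and its part $\Lambda_\sigma$ of degree $|\sigma|+1$ is given by
\[
 \Lambda_\emptyset=x_0-x_1,\qquad\Lambda_{\sigma k}=[\Lambda_\sigma,\ x_k+\xi_\sigma].
\]
Here $\xi_\sigma$ is the part of degree one of $\Sigma(v_\sigma)$. Its coefficients are nonnegative, so $x_0+\xi_\sigma$ and $x_1+\xi_\sigma$ span the same space as $x_0$ and $x_1$.

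It follows that, for $j\ge2$, the $\Lambda_\sigma$ with $|\sigma|=j-1$ span all left-normed brackets of length $j$. These span the component of degree $j$ of the free Lie algebra on two generators. By Witt's formula \cite{Reutenauer}, its dimension is $j^{-1}\sum_{i\mid j}\mu(i)2^{j/i}\ge2^{j-1}/j$, where $\mu$ is the M\"obius function.

Take $j=\lfloor\ell/3\rfloor$ and $q=\lceil2^{j-1}/j\rceil$. Choose $\sigma_1,\dots,\sigma_q$ of length $j-1$ such that the $\Lambda_{\sigma_i}$ are linearly independent. For a message $b\in\{0,1\}^q$, let $z(b)$ be the concatenation of $q$ blocks, the $i$th being $u_{\sigma_i}$ if $b_i=1$ and $v_{\sigma_i}$ otherwise. All these strings have the same length $n\le4^j$. Up to terms of degree greater than $j$,
\[
 \Sigma(z(b))=\Sigma(z(0))+\sum_ib_i\Lambda_{\sigma_i}.
\]
Two different messages therefore give probabilities $p_{z(b)}(w)$ that differ for some word $w$ of length $j$. The difference is then at least $n^{-j}\ge4^{-j^2}$.

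\emph{Decoding.} For each word $w$ of length $j$, consider the proportion of objects that append exactly $w$ during the unit interval. Its mean is $p_z(w)/(\e\,j!)$. For large $N$, the mean vectors of two different messages are at distance at least $4^{-j^2}/(\e\,j!)\ge N^{-1/4}$ in the supremum norm. Decode by the nearest mean vector, with a fixed rule for ties. By Hoeffding's inequality, the probability of error is at most $2^{j+1}\e^{-\sqrt N/2}\le1/(2N)$.

\emph{The event.} Let the initial state of object $1$ also contain $T$ independent uniform messages, which play no part in the dynamics. Let $E$ be the event that, for every $t\in\{1,\dots,T\}$, the message decoded from $(X_{t-1},X_t)$ is the $t$th of them. A policy can read the messages and play the corresponding strings. Since $T\le N$, it realizes $E$ with probability at least $1/2$. Under an action function, the lists are independent of the messages, and $E$ has probability $2^{-qT}$. Finally, $q\log2\ge\e^{c\ell}$ for large $N$. \qed

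\subsection{Proof of Theorem~\ref{th:replay}}\label{sec:preplay}

The left side is at most $2$, so we may assume that $\log K\le N$. Let $P_{e,k}$ be the Markov operator of an update of $e$ with rule $k$. Let $\LL_k=\sum_e\lambda_e(P_{e,k}-\mathrm{Id})$, and $\LL_a=\sum_ka(k)\LL_k$ for an action $a$.

\emph{Step 1: $\mathrm{Id}+\LL_k/(nD)$ maps $\F_n$ into $\F_{n+1}$.} The image of a term $f_S$ is
\[
 \Bigl(1-\sum_{e\cap S\ne\emptyset}\frac{\lambda_e}{nD}\Bigr)f_S+\sum_{e\cap S\ne\emptyset}\frac{\lambda_e}{nD}\,P_{e,k}f_S .
\]
By (A2) this is a convex combination, and $P_{e,k}f_S$ depends only on $S\cup e$. So the sum of the norms does not increase. For a given object $i$, the terms that come from sets $S\ni i$ contribute at most $n/N$. The other terms involving $i$ contribute at most
\[
 \sum_{e\ni i}\frac{\lambda_e}{nD}\sum_{S\cap e\ne\emptyset}\|f_S\|_\infty\le\frac1{nD}\cdot\frac{Dn}N=\frac1N .
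\]

For $F\in\F_1$, define $F_\emptyset=F$ and $F_{wk}=F_w+\LL_kF_w/((|w|+1)D)$. Then $F_w\in\F_{|w|+1}$, and
\begin{equation}\label{eq:dual}
 \LL_aF_w=(|w|+1)D\sum_ka(k)(F_{wk}-F_w).
\end{equation}
Under any policy, $M^w_s=F_w(X_s)-\int_0^s\LL_{A_u}F_w(X_u)\,du$ is a martingale.

\emph{Step 2: a representation of the error.} Fix the trajectory of the system. Run an auxiliary process $w(s)$ backward in time, from $w(t)=\emptyset$. At time $s$, it appends the letter $k$ to its current word $w$ at rate $(|w|+1)DA_s(k)$. We write $\E'$ for its expectation.

Let $\tau_1>\dots>\tau_n$ be its jump times in $(0,t)$, with $\tau_0=t$ and $\tau_{n+1}=0$. The law of $\tau$ does not depend on the trajectory, and $n+1$ is geometric with mean $\e^{Dt}$. For a word $w=k_1\dots k_n$, set
\[
 M(\tau,w)=\sum_{r=0}^n\bigl(M^{k_1\dots k_r}_{\tau_r}-M^{k_1\dots k_r}_{\tau_{r+1}}\bigr).
\]
With $w(0)=k_1\dots k_n$, telescoping gives
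\begin{align*}
 F(X_t)-F_{w(0)}(X_0)=M(\tau,w(0))&+\int_0^t\LL_{A_s}F_{w(s)}(X_s)\,ds\\
 &-\sum_{r=1}^n\bigl(F_{k_1\dots k_r}-F_{k_1\dots k_{r-1}}\bigr)(X_{\tau_r}).
\end{align*}
By \eqref{eq:dual}, the integral is the compensator of the last sum, for the auxiliary process. Hence
\[
 F(X_t)-\E'F_{w(0)}(X_0)=\E'M(\tau,w(0)).
\]
Apply this to an action function $\alpha$. The auxiliary process is then independent of the system, so the right side has mean zero. Since $X_0$ is deterministic,
\begin{equation}\label{eq:rep}
 \mu^\alpha_tF=\E'F_{w(0)}(X_0).
\end{equation}
This identity holds for every $\alpha$, hence for the path $A$ produced by any policy. We conclude that
\begin{equation}\label{eq:maxw}
 |F(X_t)-\mu^A_tF|\le\E'\max_{|w|=n}|M(\tau,w)| .
\end{equation}

\emph{Step 3: a union bound over words.} For fixed $\tau$ and $w$, the variable $M(\tau,w)$ is a compensated sum of jumps. The jumps have size at most $\delta=2D(n+1)/N$ and occur at total rate at most $N$. Since $\e^x-1-x\le x^2$ for $|x|\le1$,
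\[
 \E^\pi\e^{\pm\theta M(\tau,w)}\le\e^{NT\theta^2\delta^2}\qquad(0<\theta\le1/\delta).
\]
There are $K$ observables, $K^n$ words and two signs. Let $\Xi=\log(2K^{n+1})\le2(n+1)\log K$. By Jensen's inequality, the expected maximum over all these choices is at most $\Xi/\theta+NT\theta\delta^2$. For $\theta=\delta^{-1}\min(1,\sqrt{\Xi/(NT)})$, this is at most
\[
 2\delta\bigl(\sqrt{NT\,\Xi}+\Xi\bigr)\le14D(n+1)^2\sqrt{\frac{T\log K}N}.
\]
The theorem follows from \eqref{eq:maxw} and $\E'(n+1)^2\le2\e^{2DT}$. \qed

\subsection{Proof of Theorem~\ref{th:fixed} and Corollary~\ref{co:limit}}\label{sec:pfixed}

The functions $F^0=N^{-1}\sum_ig_i$ and $F^k=N^{-1}\sum_e\lambda_er_e(\cdot,k)$ belong to $\F_1$. Compensating the sum in \eqref{eq:reward}, we get
\begin{equation}\label{eq:value}
 V_\pi=\E^\pi\Bigl[F^0(X_T)+\frac1T\int_0^T\sum_kA_t(k)F^k(X_t)\,dt\Bigr].
\end{equation}
Replace each $F^k(X_t)$, $k\ge0$, by $\mu^A_tF^k$. The bracket becomes the value of the action function $A$, which is at most $V_\ol$. Theorem~\ref{th:replay}, applied to each of the two terms, bounds the expected error. This proves Theorem~\ref{th:fixed}.

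For the corollary, let $\rho^\alpha_t(w)$ be the probability that $w(0)=w$ in \eqref{eq:rep}. Let $\bar\rho^\alpha(k,w)=T^{-1}\int_0^T\alpha_t(k)\rho^\alpha_t(w)\,dt$. These are probability distributions on countable sets, and they do not depend on $N$. By \eqref{eq:rep} and \eqref{eq:value},
\[
 V^N_\alpha=\sum_w\rho^\alpha_T(w)F^0_w(X_0)+\sum_{k,w}\bar\rho^\alpha(k,w)F^k_w(X_0),\qquad|F^k_w|\le1 .
\]
Equip the action functions with the weak-$*$ topology of $L^\infty$. By (A3) they form a compact metrizable space, in which the piecewise constant ones are dense.

Each of the numbers $\rho^\alpha_T(w)$ and $\bar\rho^\alpha(k,w)$ has the form $\int f(t_1,\dots,t_m)\prod_r\alpha_{t_r}(k_r)\,dt$ with $f$ integrable. It is continuous in $\alpha$, because $f$ can be approximated in $L^1$ by sums of products of functions of one variable. By Scheff\'e's lemma, both distributions are continuous in total variation. The functions $\alpha\mapsto V^N_\alpha$ are therefore equicontinuous. They converge on a dense set, hence uniformly. Thus $V^N_\ol\to\sup_\alpha v_\alpha$, and Theorem~\ref{th:fixed} concludes. \qed

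\subsection{Proof of Theorem~\ref{th:horizon}}\label{sec:phorizon}

\subsubsection*{Upper bound}

Add to the state of each object an account, and credit the reward of each update to the first object of its interaction. This changes neither the network nor the policies. Now $R=N^{-1}\sum_iR_i$, where $R_i$ is $g_i(X^i_T)$ plus the account of $i$ divided by $T$. In particular, $R$ is a function of the state at time $T$. If $i$ takes part in $n_i$ updates, then $|R_i|\le1+n_i/T$. Hence $\|R_i\|_2\le3$ under any policy.

Fix an action function $\alpha$ and an integer $\rho\ge9DT$. Let $b=2\rho/T$. A \emph{chain} is a sequence of updates at increasing times, in which any two consecutive ones share an object. The probability that some chain of $\rho$ updates ends with an update involving $i$ is at most $(DT)^\rho/\rho!\le\e^{-\rho}$.

Let $R'_i$ be the reward of $i$, truncated to $[-b,b]$, in the system that keeps only the interactions contained in the ball of radius $\rho$ around $i$. A removed update can influence $i$ only through a chain of more than $\rho$ updates. Moreover, $n_i\ge\rho$ also produces a chain of length $\rho$. Therefore
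\begin{equation}\label{eq:trunc}
 \P^\alpha(R_i\ne R'_i)\le\e^{-\rho},\qquad|\E^\alpha R_i-\E^\alpha R'_i|\le2b\,\e^{-\rho/2}.
\end{equation}

Color the objects greedily with $\chi\le\kappa(1+2\rho)^d$ colors, so that two objects of the same color are at distance more than $2\rho$. Under $\alpha$, the times, marks and rules of different interactions are independent. So the $R'_i$ of one color are independent. Apply H\"older's inequality across the colors and Hoeffding's lemma within each color:
\[
 \E^\alpha\exp\Bigl(\theta\sum_i(R'_i-\E^\alpha R'_i)\Bigr)\le\exp(\theta^2\chi Nb^2/2).
\]
Hence the average of the $R'_i$ exceeds its mean by more than $u=b\sqrt{2\chi\rho/N}$ with probability at most $\e^{-\rho}$.

If $\rho\ge\log N$, the second bound in \eqref{eq:trunc} is at most $2u$. The event $E=\{R>V_\ol+3u\}$ then has probability at most $(N+1)\e^{-\rho}$ under every action function.

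By Theorem~\ref{th:main}, $I_\ol(E)\le B(T+I_\fb(E))$ with $B=\e^{C\ell}\ge1$. Choose $\rho=\lceil9DBT\log N\rceil$. Then
\[
 I_\fb(E)\ge\frac{\rho-\log(N+1)}B-T\ge\log N .
\]
By the Cauchy--Schwarz inequality, every policy satisfies $V_\pi\le V_\ol+3u+6/\sqrt N$. With our choice of $\rho$, we have $u\le\e^{C\ell}\sqrt{T^{d+1}/N}$, where $C$ now depends also on $\kappa$ and $d$. This proves (a).

\subsubsection*{Lower bound}

For $d\ge1$, let $s=\min(1+\lfloor T/(16d^2)\rfloor,\lfloor N^{1/d}\rfloor)$ and $v=s^d$. For $d=0$, let $v=1$. Form $n=\lfloor N/v\rfloor$ disjoint boxes of $v$ objects, each with one \emph{leader}. For $d\ge1$ a box is a cube of side $s$ in $\mathbb Z^d$. The remaining objects are inactive.

The states are blank, $+$, $-$, won and lost. All objects start blank. The rules are $+$ and $-$, and all distributions on them are allowed. There are three kinds of interactions.
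\begin{itemize}
\item At rate $1/(4T)$, a blank leader takes a uniform sign.
\item At rate $1/4$, a leader that holds a sign moves to won if the rule equals its sign, and to lost otherwise.
\item Each edge of a box has rate $1/(4d)$. If one end is won or lost and the other is blank, the blank end copies it.
\end{itemize}
Assumption (A2) holds. The terminal reward is $1$ for won, $-1$ for lost and $0$ otherwise, and $r_e=0$.

Let $\phi(t)$ be the expected number of objects of a box that share the outcome of its leader, $t$ units of time after that outcome is decided. The outcome reaches a given object of the box in mean time at most $T/4$. For $d\ge1$ this follows by using a fixed path of at most $d(s-1)$ edges. By Markov's inequality, $\phi(t)\ge v/2$ for $t\ge T/2$.

Let $W_t$ be the sum of the signs held by the leaders at time $t$. This process does not depend on the policy, and
\[
 V_\pi=\frac1{4N}\int_0^T\E^\pi\bigl[W_t\,(A_t(+)-A_t(-))\bigr]\,\phi(T-t)\,dt .
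\]
Since $\E W_t=0$, we have $V_\ol=0$. For the policy that plays the sign of $W_{t-}$, the expectation in the integral is $\E|W_t|$.

The variable $W_t$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. For $t\in[T/4,T/2]$, each of them is nonzero with probability at least $1/(20T)$, as one sees by counting only the signs taken during $[t-1/4,t]$. So $m=\E W_t^2\ge n/(20T)$, and $\E W_t^4\le m+3m^2$. By H\"older's inequality,
\[
 \E|W_t|\ge\frac{m^{3/2}}{(m+3m^2)^{1/2}}\ge\tfrac12\min(m,\sqrt m).
\]
Since $nv\ge N/2$, there are absolute constants $c,c'>0$ such that
\[
 V_*\ge c\,\frac{vT}N\min\Bigl(\frac nT,\sqrt{\frac nT}\Bigr)\ge c'\min\Bigl(1,\sqrt{\frac Tn}\Bigr).
\]
Finally, $T/n\ge Tv/N$, and $v$ is at least $\min(T^d,N)$ times a constant that depends on $d$. This proves (b). \qed

\medskip
The same construction can be run with a single box that is a complete graph, with rate $1/(2N)$ on each edge. The outcome then reaches all objects in mean time $\sum_{i=1}^{N-1}2N/(i(N-i))\le4(1+\log N)$. The gap is thus bounded below by a constant as soon as $T\ge16(1+\log N)$.

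\section{Conclusion and Perspectives}\label{sec:conc}

The asymptotic optimality of open-loop control does not rest on the mean field limit. Bounded interactions, bounded rates and a common action are enough. Under these assumptions it extends to the production of rare events, and to polynomial horizons on networks of polynomial growth.

A first open question is the best constant in $\e^{C\sqrt{\log N}}$, which Theorems~\ref{th:main} and~\ref{th:lower} do not identify. A second is the size of the additive term when the rates are general Lipschitz functions of the empirical measure. In that case the updates of a window no longer split into small clusters.

A third concerns the horizon. Theorem~\ref{th:horizon} is a worst-case statement, and our results do not cover the long-run average reward. For a given model the critical horizon may be much longer. It would be useful to express it through the speed at which perturbations actually spread in that model, and not only through the growth of its network.

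\end{document}
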